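\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{zau}{Remark}[section]

\newcommand{\md}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rml}{R^{\mathrm{ml}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{On sharp error bounds in minimax filtering of stochastic processes with periodically correlated increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax estimation of linear functionals of a complex-valued continuous time process with periodically correlated increments, observed with an uncorrelated noise of the same type. Luz and Moklyachuk studied this problem for four pairs of classes of spectral densities, given by nondegenerate power constraints and by $\eps$-contamination of a nominal noise density. Assuming that the nominal density meets the power constraint, we determine how far their minimax error can be lowered. For pure power constraints ($\eps=1$), the minimax error of memoryless filters is at most $4/3$ times the worst-case error of any estimate based on past and future increments, linear or not. For each of the four pairs this constant is the best possible, even for filters with infinite memory and any fixed look-ahead. As $\eps\to0$, the best constant is asymptotic to $1/(4\sqrt\eps)$ for three pairs and to $1/(4\eps)$ for the fourth. For two pairs we find it exactly for all $\eps\ge1/20$.
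\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Minimax-Robust Estimate, Smoothing, Memoryless Filter, Sharp Constant

\vspace{2ex}
\textbf{AMS 2010 subject classifications.} Primary: 60G35, 60G25, Secondary: 62M20, 93E11, 46B70

\section*{Introduction}

This article concerns the size of the minimax error in filtering a signal $\xi(t)$ from a noise $\eta(t)$. The two processes are uncorrelated, and both have periodically correlated increments of order $d$ and period $T$.

Such processes combine stationarity of increments (see Yaglom \cite{Yaglom}) with the periodic correlation of Gladyshev \cite{Glad}. For stationary processes with uncertain spectra, minimax smoothers were constructed by Kassam and Lim \cite{KL} and Poor \cite{Poor}. Causal minimax estimates were obtained by Vastola and Poor \cite{VP} and Franke \cite{Franke}. Vector-valued problems were treated by Chen and Kassam \cite{CK} and by Moklyachuk and Masyutka \cite{MM}.

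Luz and Moklyachuk \cite{LM} considered the functional $A\xi=\int_0^\infty a(t)\xi(-t)dt$ and observations of $\zeta=\xi+\eta$ at $t\le0$. For four pairs of classes $\md D_0^k\times\md D_\eps^k$ they derived equations for the least favourable spectral densities. Their theorems are conditional on the existence of suitable solutions, and they do not estimate the resulting error.

We ask how much can be gained by admitting nonlinear estimates and future increments, and how much is lost by using no spectral analysis at all. Since the signal and the noise have the same increment structure, one may apply a fixed operator to each period of $\zeta$ and evaluate $A$ on the result. We call this a memoryless filter, and compare its minimax error with the worst-case smoothing error. Under the assumptions of Section \ref{s1}, the largest possible ratio is
\begin{itemize}
\item $4/3$ for all four pairs, if $\eps=1$;
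\item the root $\rho(\eps)$ of equation (\ref{rho}) for the first and third pairs, if $\eps\ge1/20$;
\item $(1+o(1))/(4\sqrt\eps)$ for the first three pairs and $(1+o(1))/(4\eps)$ for the fourth, as $\eps\to0$.
\end{itemize}
In each case the largest ratio is the same for the minimax filter of \cite{LM}, and also for filters that see a fixed number of future periods. We know of no earlier determination of these constants, even for vector stationary sequences. We assume neither the minimality condition, nor factorizations, nor the existence of least favourable densities.

Several ideas come from other fields. Comparing causal and noncausal decompositions is a question of $K$-closedness of Hardy spaces in the sense of Pisier \cite{Pisier}. The Wiener splitting in Lemma \ref{split}(b) is classical, and gives the constant $2$ in place of $4/3$. The number $2/\sqrt3$ was found by Ameur and Cwikel \cite{AC} in a different extremal problem for certain Hilbert couples. Lemma \ref{bands} is a quantitative form of the classical fact that the indicator of an arc lies at distance $1/2$ from $H^\infty$ (see \cite{Garnett} for the duality behind it). Our three-coordinate example is modelled on the adversary argument for on-line load balancing on two machines, cf.\ \cite{AR}.

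Section \ref{s1} describes the classes and the errors to be compared. Upper bounds for memoryless filters are derived in Section \ref{s2}, and lower bounds for filters with finite look-ahead in Section \ref{s3}. Section \ref{s4} combines them. The longer proofs are collected in the Appendix.

\section{Processes with periodically correlated increments and classes of spectral densities}\label{s1}

Fix $T>0$ and integers $d,\tau\ge1$. We write $dm=d\lambda/2\pi$, $z=e^{-i\lambda}$ and
\[
\chi(\lambda)=(1-e^{-i\lambda\tau})^d(i\lambda)^{-d},\qquad |\chi(\lambda)|\le\chi(0)=\tau^d .
\]
Integrals without limits are taken over $[-\pi,\pi)$.

As in \cite{LM}, the $d$th increments of $\xi$ with step $\tau T$ are cut into periods and expanded in the Fourier basis of $L_2[0,T)$. This gives the centred complex $\ell_2$-valued stationary sequence $\vec\xi^{\,(d)}_j=\int e^{i\lambda j}\chi\,d\vec Z_\xi$, where $\vec Z_\xi$ has spectral density $f$. The noise has density $g$. A \emph{density} is a measurable function whose values are nonnegative trace class operators on $\ell_2$ and whose trace is integrable. The functional is taken in the form used in \cite{LM}:
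\[
A\xi=\sum_{j\ge0}\vec b_j^{\,\top}\vec\xi^{\,(d)}_{-j},\qquad b(z)=\sum_{j\ge0}\vec b_jz^j,\qquad \sum_{j\ge0}\|\vec b_j\|<\infty .
\]
The coefficient vectors of $a(t)$ satisfy $\sum\vec a_jz^j=(1-z^\tau)^db(z)$. If $b$ is a polynomial, then $a(t)$ has bounded support and the stronger summability condition of \cite{LM} holds.

Put $F=\chi b$ and $f[x]=x^*fx$. An estimate with spectral characteristic $v$ has the mean square error
\[
J(v;f,g)=\int\big(f[F-v]+g[v]\big)dm .
\]
Here we have replaced all densities by their transposes, which does not change the form of the classes below.

Each class of \cite{LM} fixes certain moments. We describe it by the cone of bounded nonnegative operators $U$ for which $\int\Tr(Uf)dm$ is thereby fixed.
\begin{center}
\begin{tabular}{c|ll|ll}
$k$ & signal & cone $\md M_f$ & noise & cone $\md M_g$\\ \hline
1 & $\int f\,dm=P$ & all & $\int\Tr g\,dm=q$ & $\mathbb R_+I$\\
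2 & $\int\Tr f\,dm=p$ & $\mathbb R_+I$ & $\int g_{nn}dm=q_n$ & diagonal\\
3 & $\int f_{nn}dm=p_n$ & diagonal & $\int\Tr(B_2g)dm=q$ & $\mathbb R_+B_2$\\
4 & $\int\Tr(B_1f)dm=p$ & $\mathbb R_+B_1$ & $\int g\,dm=Q$ & all
\end{tabular}
\end{center}
Denote the fixed values by $p(U)$, $U\in\md M_f$, and $q(V)$, $V\in\md M_g$. The pair $\md D=\md D_f\times\md D_g=\md D_0^k\times\md D_\eps^k$ is then
\begin{align*}
\md D_f&=\Big\{f:\int\Tr(Uf)dm=p(U)\ \ \forall U\in\md M_f\Big\},\\
\md D_g&=\Big\{g:\int\Tr(Vg)dm=q(V),\ \Tr(Vg)\ge(1-\eps)\Tr(Vg_1)\text{ a.e. }\ \forall V\in\md M_g\Big\}.
\end{align*}

\textbf{Assumptions.} Throughout, $0<\eps\le1$. The operators $P,Q$ are nonnegative, injective and of trace class. The numbers $p,q,p_n,q_n$ are positive and $\sum(p_n+q_n)<\infty$. The operators $B_1,B_2$ are positive and bounded, with bounded inverses. The nominal density $g_1$ satisfies the moment constraint of $\md D_g$, so that $\eps$ is the uncertain fraction of the noise power.

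For an integer $L\ge0$, let $\Delta_L(f,g)$ be the infimum of $J(\chi H;f,g)$ over $\ell_2$-valued $H$ such that $z^LH$ is a polynomial. It is the error of the best linear estimate based on $\vec\zeta^{\,(d)}_j$, $j\le L$. Let $\Delta_\infty(f,g)$ be the infimum of $J(v;f,g)$ over $v\in L_\infty=L_\infty([-\pi,\pi);\ell_2)$. Since $\chi\ne0$ a.e., it is the linear smoothing error.

\begin{ozn}
A memoryless filter is an estimate $\sum_{j\ge0}\vec b_j^{\,\top}K^\top\vec\zeta^{\,(d)}_{-j}$, where $K$ is a bounded operator on $\ell_2$. Its spectral characteristic is $KF$. We put
\[
\Rml=\inf_K\sup_{\md D}J(KF;f,g),\qquad R_L=\sup_{\md D}\Delta_L(f,g),\qquad R_\infty=\sup_{\md D}\Delta_\infty(f,g).
\]
\end{ozn}

The least favourable error of \cite[Definition 4.1]{LM} is $R_0$. Let $R^*$ be the minimax error of \cite[Definition 4.2]{LM}, that is, the infimum of $\sup_{\md D}J$ over the characteristics that are causal for every pair in $\md D$. Then
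\begin{equation}\label{chain}
R_\infty\le R_L\le R_0\le R^*\le\Rml .
\end{equation}

\begin{zau}\label{gauss}
Every pair $(f,g)$ is realized by independent circularly symmetric Gaussian sequences, for which the best estimates are linear. Hence, over all laws with densities in $\md D$, no measurable function of the sequence $\{\vec\zeta^{\,(d)}_j,\,j\in\mathbb Z\}$ has worst-case error below $R_\infty$. Likewise $R_L$ is a lower bound for measurable functions of $\{\vec\zeta^{\,(d)}_j,\,j\le L\}$.
\end{zau}

\begin{ozn}
For $k=1,2,3,4$, let $c_k^L(\eps)$ and $C_k(\eps)$ be the least constants such that
\[
R_L\le c_k^L(\eps)R_\infty,\qquad \Rml\le C_k(\eps)R_\infty
\]
for all functionals and all admissible parameters of $\md D_0^k\times\md D_\eps^k$.
\end{ozn}

By (\ref{chain}), the best constant for $R^*$ lies between $c_k^L(\eps)$ and $C_k(\eps)$.

\section{Filtering based on memoryless transformations}\label{s2}

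Define seminorms on $L_\infty$ by
\[
N_f(x)^2=\sup_{f\in\md D_f}\int f[x]dm,\qquad N_g(y)^2=\sup_{g\in\md D_g}\int g[y]dm .
\]
Then $\sup_{\md D}J(v;f,g)=N_f(F-v)^2+N_g(v)^2$. Let $\overline N_g$ be the seminorm of the noise class with the same moments and $\eps=1$. If $W$ belongs to that class, then $(1-\eps)g_1+\eps W\in\md D_g$. Therefore
\begin{equation}\label{bar}
\eps\overline N_g(y)^2\le N_g(y)^2 .
\end{equation}

For a positive, boundedly invertible operator $V$ put $\|y\|_V=\|V^{-1/2}y\|$. The inequality $\|y\|_V\le1$ is equivalent to $yy^*\le V$, and $g[y]\le\|y\|_V^2\Tr(Vg)$. Hence, for invertible $U\in\md M_f$ and $V\in\md M_g$,
\begin{align}
N_f(x)^2&\le p(U)\esssup\|x\|_U^2,\label{Nf}\\
N_g(y)^2&\le(1-\eps)\int\|y\|_V^2\Tr(Vg_1)dm+\eps q(V)\esssup\|y\|_V^2.\label{Ng}
\end{align}
If the cone is a ray, the corresponding inequality is an equality. Indeed, $\Tr(Vg)$ may then be $(1-\eps)\Tr(Vg_1)$ plus any nonnegative function of integral $\eps q(V)$. Moreover $g[y]=\|y\|_V^2\Tr(Vg)$ when $g$ is pointwise proportional to $V^{-1}yy^*V^{-1}$. The signal class is the case $\eps=1$.

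\begin{lema}\label{minimax}
For each of the four pairs, $R_\infty=\inf_{y\in L_\infty}\big(N_f(F-y)^2+N_g(y)^2\big)$.
\end{lema}

\begin{lema}\label{ellipsoid}
For $x\in L_\infty$ and $\delta>0$ there is an invertible $U\in\md M_f$ such that $xx^*\le U$ a.e.\ and $p(U)\le N_f(x)^2+\delta$. The same is true for $\md M_g$, $q$ and $\overline N_g$.
\end{lema}

Both lemmas are proved in the Appendix. They turn a good smoother into a decomposition $F=x+y$ with $x$ and $y$ in two fixed ellipsoids. The next step is to replace this decomposition by a linear one.

For $t\ge1$ define
\begin{equation}\label{Gamma}
\Gamma(t)=\max_{0<\theta<1}\ \frac{\theta^2}{1-\theta^2}\cdot\frac{t(1-\theta)^2}{t-(1-\theta)^2}.
\end{equation}
The expression tends to zero at both ends of the interval. Its logarithmic derivative vanishes exactly when
\begin{equation}\label{stat}
\frac1{\theta(1-\theta^2)}=\frac{t}{(1-\theta)(t-(1-\theta)^2)},\quad\text{that is,}\quad \theta+\theta^2+\frac{(1-\theta)^2}{t}=1 .
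\end{equation}
This equation has one root $\theta_t$ in $(0,1)$. The root satisfies $\theta_t\ge1/2$ and $\theta_t^2<2/5$, and $\Gamma(t)=\theta_t(1-\theta_t)/(1+\theta_t)^2$. The function $\Gamma$ is continuous and decreasing, and $\Gamma(1)=1/9$. So the equation
\begin{equation}\label{rho}
\eps(\rho-1)^2=\eps\Gamma(1)+(1-\eps)\Gamma(\rho)
\end{equation}
has a unique root $\rho=\rho(\eps)>1$, and
\begin{equation}\label{rhob}
\frac43\le\rho(\eps)\le1+\frac1{3\sqrt\eps}.
\end{equation}

\begin{lema}\label{split}
Let $U,V$ be positive, boundedly invertible operators. For an operator $K$ and vectors $x,y$ write $u=(I-K)(x+y)$ and $v=K(x+y)$.

a) For every $\kappa>0$ there is a bounded $K$ such that, for all $x,y$ and all $t\ge1$,
\[
\|u\|_U^2\le\|x\|_U^2+\kappa\|y\|_V^2,\qquad \|v\|_V^2\le\frac{\Gamma(t)}\kappa\|x\|_U^2+t\|y\|_V^2 .
\]

b) For $K=V(U+V)^{-1}$,
\begin{gather*}
\|(I-K)x\|_U\le\|x\|_U,\qquad\|Ky\|_V\le\|y\|_V,\\
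\|(I-K)y\|_U\le\tfrac12\|y\|_V,\qquad\|Kx\|_V\le\tfrac12\|x\|_U,\\
\|2u-x\|_U^2+\|2v-y\|_V^2=\|x\|_U^2+\|y\|_V^2 .
\end{gather*}
\end{lema}

\begin{proof}
Put $S=(U^{-1/2}VU^{-1/2})^{1/2}$ and $K=I-U^{1/2}\theta(S)U^{-1/2}$, with a function $\theta$ to be chosen. Let $x'=U^{-1/2}x$ and $y'=S^{-1}U^{-1/2}y$, so that $\|x'\|=\|x\|_U$ and $\|y'\|=\|y\|_V$. Define $u',v'$ from $u,v$ in the same way. Then
\[
u'=\theta(S)(x'+Sy'),\qquad v'=(I-\theta(S))(S^{-1}x'+y').
\]

a) Take $\theta(s)=(1+s^2/\kappa)^{-1/2}$. A row operator $[\varphi_1(S),\varphi_2(S)]$ is a contraction if $\varphi_1^2+\varphi_2^2\le1$. So it suffices to check that
\[
\theta^2\Big(1+\frac{s^2}\kappa\Big)\le1,\qquad(1-\theta)^2\Big(\frac{\kappa}{\Gamma(t)s^2}+\frac1t\Big)\le1 .
\]
The first relation is an equality. Since $\kappa/s^2=\theta^2/(1-\theta^2)$, the second follows from (\ref{Gamma}).

b) This $K$ corresponds to $\theta(s)=(1+s^2)^{-1}$. The map $(x',y')\mapsto(u',v')$ has the matrix
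$\left(\begin{smallmatrix}\theta&s\theta\\ s\theta&1-\theta\end{smallmatrix}\right)$ evaluated at $S$. It is an orthogonal projection, and $0\le s\theta\le1/2$. All the assertions follow.
\end{proof}

\begin{thm}\label{upper}
Under the assumptions of Section \ref{s1}:

a) $C_k(\eps)\le4/(3\eps)$ for $k=1,2,3,4$;

b) $C_k(\eps)\le\rho(\eps)$ for $k=1,3$;

c) $C_k(\eps)\le(1+\frac12\eps^{-1/4})^2$ for $k=1,2,3$;

d) $C_k(\eps)\le\frac14(1+\sqrt{1+1/\eps})^2$ for $k=1,2,3,4$.
\end{thm}

\begin{proof}
Let $R>R_\infty$. By Lemmas \ref{minimax} and \ref{ellipsoid} and by (\ref{bar}), there are a decomposition $F=x+y$, invertible operators $U\in\md M_f$, $V\in\md M_g$ with $p(U)=q(V)=1$, and numbers $\alpha,\beta>0$ such that
\[
\|x\|_U\le\alpha,\quad\|y\|_V\le\beta\ \text{ a.e.},\qquad\alpha^2+N_g(y)^2\le R,\qquad\alpha^2+\eps\beta^2\le R .
\]
Put $v=KF$, $u=F-v$ and $\md R=N_f(u)^2+N_g(v)^2$. For each choice of $K$ we have $\Rml\le\md R$. We estimate $\md R$ by (\ref{Nf}) and (\ref{Ng}), and then let $R\downarrow R_\infty$.

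a) Apply Lemma \ref{split}(a) to $\alpha^2U$ and $\beta^2V$, with $\kappa=1/3$ and $t=1$. It gives $\|u\|_U^2\le\frac43\alpha^2$ and $\|v\|_V^2\le\frac43\beta^2$. Thus $\md R\le\frac43(\alpha^2+\beta^2)\le4R/(3\eps)$.

b) Here $\md M_g$ is a ray, so $N_g(y)^2=\eps\beta_0^2+(1-\eps)\sigma^2$, where $\beta_0=\esssup\|y\|_V$ and $\sigma^2=\int\|y\|_V^2\Tr(Vg_1)dm$. Apply Lemma \ref{split}(a) to $U$ and $V$ with $\kappa=\eps(\rho-1)$. Use $t=\rho$ in the integral term of (\ref{Ng}) and $t=1$ in the other term. By (\ref{rho}),
\begin{align*}
\md R&\le\alpha^2+\kappa\beta_0^2+\eps\Big(\frac{\Gamma(1)}\kappa\alpha^2+\beta_0^2\Big)+(1-\eps)\Big(\frac{\Gamma(\rho)}\kappa\alpha^2+\rho\sigma^2\Big)\\
&=\rho\big(\alpha^2+N_g(y)^2\big)\le\rho R .
\end{align*}

c) Apply Lemma \ref{split}(b) to $\alpha U$ and $\beta V$. Then $N_f((I-K)x)\le\alpha$, and both $N_f((I-K)y)^2$ and $N_g(Kx)^2$ are at most $\alpha\beta/4$.

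We also have $N_g(Ky)\le N_g(y)$. For $k=1,3$ this follows from the equality in (\ref{Ng}). For $k=2$ the operator $K$ is diagonal with entries in $[0,1]$. So, for $g\in\md D_g$, the density $KgK+\diag((1-K_{nn}^2)g_{nn})$ belongs to $\md D_g$ and dominates $KgK$.

Since $\alpha\beta\le R/(2\sqrt\eps)$, Minkowski's inequality gives
\[
\sqrt{\md R}\le\sqrt R+\sqrt{\alpha\beta/2}\le\big(1+\tfrac12\eps^{-1/4}\big)\sqrt R .
\]

d) For the same $K$, the identity in Lemma \ref{split}(b) yields $N_f(2u-x)^2\le\alpha(\alpha+\beta)$ and $N_g(2v-y)^2\le\beta(\alpha+\beta)$. Hence $2\sqrt{\md R}\le\sqrt R+\alpha+\beta$. Finally, $(\alpha+\beta)^2\le(1+1/\eps)R$.
\end{proof}

\section{Filtering based on observations with finite look-ahead}\label{s3}

The lower bounds rest on two disjoint frequency bands which a smoother separates, but which a filter with finite look-ahead cannot tell apart. Fix $L\ge0$. For large $\Lambda$ put $I_\Lambda=[\Lambda e^{-\Lambda},1/\Lambda]$.

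\begin{lema}\label{bands}
There are probability densities $\mu^+_\Lambda$ on $(0,\pi)$ and $\mu^-_\Lambda$ on $(-\pi,0)$, with respect to $m$, such that as $\Lambda\to\infty$
\begin{gather}
\int_{[-\pi,\pi)\setminus(\pm I_\Lambda)}\mu_\Lambda^\pm|\chi|^{-2}dm\to0,\label{conc}\\
\|1-\phi\|_{L_2(\mu_\Lambda^+)}+\|\phi\|_{L_2(\mu_\Lambda^-)}\ge1-o(1)\quad\text{uniformly in }\phi\in z^{-L}H^\infty.\label{indist}
\end{gather}
\end{lema}

\begin{proof}
Put $r=1-e^{-\Lambda}$, $\Omega(z)=\big((1+z+\dots+z^{\tau-1})/\tau\big)^{2d}$ and
\[
\psi=\frac{ic\,z^{L+1}\Omega(z)}{1-rz}.
\]
The function $|\psi|$ is even in $\lambda$. Choose $c>0$ so that $\int_0^\pi|\psi|dm=1$, and let $\mu_\Lambda^\pm$ be the restriction of $|\psi|$ to $\{\pm\lambda>0\}$.

On $\pm I_\Lambda$ we have $\psi=c\lambda^{-1}(1+O(1/\Lambda))$, and $\int_{I_\Lambda}d\lambda/\lambda=\Lambda-2\log\Lambda$. The ratio $|\Omega|/|\chi|^2$ is bounded and $|1-rz|\asymp e^{-\Lambda}+|\lambda|$. So the integral in (\ref{conc}) is $O(c\log\Lambda)$. It follows that $c\sim2\pi/\Lambda$, that (\ref{conc}) holds, and that $\int_0^\pi\psi\,dm\to1$.

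If $\phi\in z^{-L}H^\infty$, then $\phi\psi\in zH^\infty$ has mean zero. Therefore
\[
\int_0^\pi\psi\,dm=\int_0^\pi(1-\phi)\psi\,dm-\int_{-\pi}^0\phi\psi\,dm ,
\]
and the Cauchy--Schwarz inequality gives (\ref{indist}).
\end{proof}

For $X,Y>0$ write
\[
X:Y=\frac{XY}{X+Y}=\min_\theta\big(\theta^2X+(1-\theta)^2Y\big).
\]
The minimum is attained when $\theta X=(1-\theta)Y$.

\begin{ozn}
Given $\alpha,\beta>0$, a block is a quadruple $E=(s,x,y,\sigma)$ of numbers with $s>0$, $0\le x\le\alpha$ and $0\le y\le\sigma\le\beta$. Its value at $w,\nu>0$ is
\[
G_E(w,\nu)=\big[w(x+s\beta)^2\big]:\big[\nu(\alpha/s+y)^2\big]+w(\alpha^2-x^2)+\nu(\sigma^2-y^2).
\]
\end{ozn}

The three terms will come from three coordinates. The first is shared by the signal and the noise. The second is very noisy, so it has to be discarded. The third carries a very strong signal, so it has to be passed unchanged.

\begin{lema}\label{blocks}
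a) For $k=1,2,3,4$ and every block $E$,
\[
c_k^L(\eps)\ge\frac{G_E(1,1)}{\alpha^2+\eps\beta^2+(1-\eps)\sigma^2}.
\]

b) Let $k=1$ or $3$ and $\eps<1$. For two blocks $E_j=(s_j,x_j,y_j,\sigma_j)$ with the same $\alpha,\beta$, and for $w_1,w_2>0$ with $w_1+w_2=1$,
\[
c_k^L(\eps)\ge\frac{G_{E_1}(w_1,1-\eps)+G_{E_2}(w_2,\eps)}{\alpha^2+\eps\beta^2+(1-\eps)\sigma_1^2}.
\]
\end{lema}

\begin{lema}\label{four}
$c_4^L(\eps)\ge1/(4\eps)$.
\end{lema}

The examples that prove these two lemmas are constructed in the Appendix. In all of them $b$ is a polynomial with at most six nonzero coordinates.

\section{Minimax filtering compared with smoothing}\label{s4}

In this section $d,\tau\ge1$, $T>0$ and $L\ge0$ are arbitrary, and the assumptions of Section \ref{s1} are in force.

\subsection{Sharp constant in the classes with power constraints}

\begin{thm}\label{main1}
For $k=1,2,3,4$,
\[
c_k^L(1)=C_k(1)=\frac43 .
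\]
In particular, for $\eps=1$ no estimate based on the whole observed increment sequence has worst-case error below $\frac34R^*$, and $R^*\ge\frac34\Rml$. In the inequality $R_\infty\ge\frac34R^*$ the factor $\frac34$ cannot be increased.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{upper}(a). For the lower bound apply Lemma \ref{blocks}(a) with $\alpha=\beta=3$ and $E=(1,1,1,3)$. The value of this block is $(16:16)+8+8=24$, and the denominator is $18$. The remaining assertions follow from (\ref{chain}) and Remark \ref{gauss}.
\end{proof}

\begin{zau}
With $\kappa=1/3$ and $t=1$, Lemma \ref{split}(a) says that the Minkowski sum of two centred ellipsoids can be split linearly into their $2/\sqrt3$-fold dilates. This factor is optimal, since a smaller one would improve Theorem \ref{upper}(a) and contradict Theorem \ref{main1}.
\end{zau}

\subsection{Sharp constants in the classes with $\eps$-contamination}

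\begin{thm}\label{main2}
For $k=1,3$ and $1/20\le\eps\le1$,
\[
c_k^L(\eps)=C_k(\eps)=\rho(\eps),
\]
where $\rho(\eps)$ is the root of equation (\ref{rho}).
\end{thm}

The proof is the last one in the Appendix. For example, $\rho(1/2)\approx1.46$ and $\rho(1/10)\approx2.00$.

\begin{thm}\label{main3}
For $0<\eps\le1$,
\begin{gather*}
\frac12+\frac1{4\sqrt\eps}\le c_k^L(\eps)\le C_k(\eps)\le\Big(1+\frac1{2\eps^{1/4}}\Big)^2,\qquad k=1,2,3,\\
\frac1{4\eps}\le c_4^L(\eps)\le C_4(\eps)\le\frac14\Big(1+\sqrt{1+1/\eps}\Big)^2 .
\end{gather*}
Thus, as $\eps\to0$, both constants are asymptotic to $1/(4\sqrt\eps)$ for $k=1,2,3$, and to $1/(4\eps)$ for $k=4$.
\end{thm}

\begin{proof}
The upper bounds are parts (c) and (d) of Theorem \ref{upper}. For the first lower bound apply Lemma \ref{blocks}(a) with $\alpha=1$, $\beta=\eps^{-1/2}$ and $E=(\eps^{1/4},0,0,0)$. The value is $\frac12\eps^{-1/2}+1$ and the denominator is $2$. The second lower bound is Lemma \ref{four}.
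\end{proof}

\begin{zau}
The constants are suprema over functionals and parameters. For a particular problem the minimax filter may be better than every memoryless one. We do not determine the exact constants for $\eps<1/20$, nor for $k=2,4$ and $\eps<1$. Our examples are complex-valued, as the model of \cite{LM} allows.
\end{zau}

\section*{Appendix}

\emph{\textbf{Proof of Lemma \ref{minimax}.}}

Denote the infimum by $R'$. Clearly $R_\infty\le R'$. Let first $k=1$ or $3$, so that $\md M_g=\mathbb R_+V$ with $q(V)=1$.

We use Fan's theorem \cite{Fan}: if a real function on the product of a compact convex set and a convex set is convex and lower semicontinuous in the first variable and concave in the second, then $\min\sup=\sup\min$. The set $\md B_M=\{y:\|y\|\le M\text{ a.e.}\}$ is convex and weakly compact in $L_2$. On this set $J(\cdot\,;f,g)$ is convex and, by dominated convergence, norm continuous. Hence it is weakly lower semicontinuous. It is affine in $(f,g)$. Thus
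\begin{equation}\label{fan}
R'\le\sup_{\md D}\min_{y\in\md B_M}J(y;f,g).
\end{equation}

Fix $(f,g)\in\md D$ and a minimizer $y\in\md B_M$. Put $r=f(F-y)-gy$, an integrable function. Minimality gives $\operatorname{Re}\int(y'-y)^*r\,dm\le0$ for all $y'\in\md B_M$. Choosing $y'=Mr/\|r\|$, we see that $y=Mr/\|r\|$ a.e.\ on $\{r\ne0\}$.

Let $\Xi=rr^*/(M\|r\|)$, with $\Xi=0$ where $r=0$. Then $\Xi y=r$, that is, $(g+\Xi)y=f(F-y)$. So $y$ minimizes $J(\cdot\,;f,g+\Xi)$ over all of $L_\infty$, and
\[
J(y;f,g)\le J(y;f,g+\Xi)=\Delta_\infty(f,g+\Xi).
\]
Moreover,
\[
\int\Tr\Xi\,dm=\frac1{M^2}\operatorname{Re}\int y^*r\,dm\le\frac1{M^2}\operatorname{Re}\int y^*f(F-y)dm\le\frac{N_f(F)^2}{4M^2}.
\]
Hence $\gamma=\int\Tr(V\Xi)dm$ tends to zero as $M\to\infty$, uniformly on $\md D$. The density
\[
g'=\frac{g+\Xi+\gamma(1-\eps)\eps^{-1}g_1}{1+\gamma/\eps}
\]
belongs to $\md D_g$, and $g+\Xi\le(1+\gamma/\eps)g'$. Therefore $J(y;f,g)\le(1+\gamma/\eps)R_\infty$. Letting $M\to\infty$ in (\ref{fan}), we obtain $R'\le R_\infty$.

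For $k=2,4$ the cone $\md M_f$ is a ray. The same argument applies with the signal and the noise interchanged, with $x=F-y$ in place of $y$, and with $1$ in place of $\eps$.\qed

\medskip
\emph{\textbf{Proof of Lemma \ref{ellipsoid}.}}

If the cone is a ray, the assertion follows from the equality in (\ref{Nf}). Otherwise choose an orthonormal basis in which $P$ is diagonal; for the diagonal cone keep the given basis and put $P=\diag(p_n)$. Let $\Pi$ be the projection onto the first $n$ basis vectors and let $P_n=\Pi P\Pi$.

Let $\md L$ be the space of Hermitian, respectively real diagonal, $n\times n$ matrices. Let $\md E$ be the orthogonal projection of Hermitian matrices onto $\md L$. For nonnegative $X\in\md L$ put
\[
\Psi(X)=\sup\Big\{\int f[x]dm:\ f=\Pi f\Pi,\ \md E\int f\,dm=X\Big\}.
\]
This function is finite, concave and positively homogeneous, and $P_n$ is an interior point of its domain. A supergradient $U_n\in\md L$ at $P_n$ therefore satisfies $\Psi(X)\le\Tr(U_nX)$ for all $X$, with equality at $P_n$.

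Take $f=\mathbf 1_Yhh^*$, where $Y$ is a measurable set and $h\in\mathbb C^n$. We get $\int_Y|h^*x|^2dm\le m(Y)h^*U_nh$. Hence $\Pi xx^*\Pi\le U_n$ a.e. Adding the constant $P-P_n$ to a density admissible for $\Psi(P_n)$ gives a member of $\md D_f$. So $\Tr(U_nP_n)\le N_f(x)^2$.

For $\gamma>0$ the operator
\[
U=(1+\gamma)U_n+(1+1/\gamma)\|x\|_\infty^2(I-\Pi)+\gamma I
\]
is an invertible element of $\md M_f$, and $xx^*\le U$ a.e. Also
\[
p(U)\le(1+\gamma)N_f(x)^2+(1+1/\gamma)\|x\|_\infty^2\Tr(P-P_n)+\gamma\Tr P .
\]
Choose first $\gamma$ small and then $n$ large. The noise classes with $\eps=1$ have the same form as the signal classes.\qed

\medskip
\emph{\textbf{Construction of the functionals.}}

Let $j$ range over $\{1\}$ or $\{1,2\}$, and let $\Lambda_1=\Lambda$, $\Lambda_2=e^\Lambda$. The intervals $I_j^\pm=\pm I_{\Lambda_j}$ are disjoint and shrink to $0$ as $\Lambda\to\infty$. Write $\mu_j^\pm=\mu^\pm_{\Lambda_j}$. Choose continuous periodic functions $t^{j\pm}\ge0$ with sum $1$ such that $t^{j\pm}=1$ on $I_j^\pm$.

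Given vectors $\Phi^{j\pm}\in(0,\infty)^{n_0}$ that do not depend on $\Lambda$, put $\Phi(\lambda)=\sum t^{j\pm}(\lambda)\Phi^{j\pm}$. By the Weierstrass and Fej\'er--Riesz theorems there are polynomials $b_n(z)$, without zeros in the closed unit disc, such that
\[
(1-1/\Lambda)\Phi_n\le\tau^d|b_n|\le\Phi_n,\qquad n\le n_0 .
\]
Take them as the coordinates of $b(z)$, the other coordinates being zero. Then $|F_n|\le\Phi_n$, and $|F_n|/|\chi|$ is bounded below uniformly in $\Lambda$. Also $|F_n|\to\Phi_n^{j\pm}$ uniformly on $I_j^\pm$.

For $c\in\mathbb R^{n_0}$ define the rank one density $\Xi_j^\pm(c)=\mu_j^\pm hh^*$, where $h_n=c_n/\overline{F_n}$ for $n\le n_0$ and $h_n=0$ otherwise. It has two properties.
\begin{itemize}
\item[(i)] By (\ref{conc}), the integral of its $n$th diagonal entry tends to $(c_n/\Phi_n^{j\pm})^2$, and the part of this integral outside $I_j^\pm$ tends to zero.
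\item[(ii)] $\Xi_j^\pm(c)[v]=\mu_j^\pm\big|\sum_nc_nv_n/F_n\big|^2$. If $v=\chi H$ and $z^LH$ is a polynomial, then $v_n/F_n=H_n/b_n\in z^{-L}H^\infty$.
\end{itemize}
Below $D=\diag(2^{-n})$. The term $D/\Lambda$ is added only to make the moments nondegenerate.

\medskip
\emph{\textbf{Proof of Lemma \ref{blocks}.}}

In case (a) there is one block, $E_1=E$, and we put $w_1=\nu_1=1$. In case (b) put $\nu_1=1-\eps$ and $\nu_2=\eps$.

\emph{The functional.} Give block $j$ its own set $\md N_j$ of three coordinates, so that $n_0=3$ or $6$. Fix $\delta>0$. Let $S$ be the diagonal operator with entries $(s_j,\delta^2,\delta^{-2})$ on $\md N_j$ and entries $1$ beyond $n_0$. Start with the following vectors, supported on $\md N_j$:
\begin{align*}
x^{j+}&=\big(x_j,(\alpha^2-x_j^2)^{1/2},0\big),& y^{j+}&=(\beta,0,0),\\
x^{j-}&=(\alpha,0,0),& y^{j-}&=\big(y_j,0,(\sigma_j^2-y_j^2)^{1/2}\big).
\end{align*}
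Add $\delta$ to all of their first $n_0$ coordinates, keeping the notation. Apply the construction above to $\Phi^{j\pm}=x^{j\pm}+Sy^{j\pm}$.

\emph{An unfavourable pair.} For $n\in\md N_j$ put
\[
X_n=w_j(\Phi_n^{j+})^2,\qquad Y_n=\nu_j(\Phi_n^{j-}/S_{nn})^2,\qquad Z_j=\sum_{n\in\md N_j}X_n:Y_n .
\]
As $\delta\to0$, we have $Y_n\to\infty$ on the second coordinate and $X_n\to\infty$ on the third. Hence $Z_j\to G_{E_j}(w_j,\nu_j)$.

Let $c^j_n=(X_n:Y_n)/Z_j$ on $\md N_j$ and $c_n^j=0$ elsewhere, so that $\sum_nc_n^j=1$. Define $X^j$ and $Y^j$ by
\[
\frac1{X^j}=\sum_{n\in\md N_j}\frac{(c_n^j)^2}{X_n},\qquad\frac1{Y^j}=\sum_{n\in\md N_j}\frac{(c_n^j)^2}{Y_n}.
\]
Then $1/X^j+1/Y^j=1/Z_j$. Put $f^j=X^j\Xi_j^+(c^j)$ and $g^j=Y^j\Xi_j^-(c^j)$. By (i), as $\Lambda\to\infty$,
\[
\int\Tr f^jdm\to w_j,\qquad\int\Tr(S^2g^j)dm\to\nu_j .
\]
Let $v=\chi H$ with $z^LH$ a polynomial, and put $\phi=\sum_nc_n^jv_n/F_n$. By (ii), (\ref{indist}) and the Cauchy--Schwarz inequality,
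\begin{equation}\label{low}
J(v;f^j,g^j)=X^j\|1-\phi\|^2_{L_2(\mu_j^+)}+Y^j\|\phi\|^2_{L_2(\mu_j^-)}\ge(1-o(1))Z_j ,
\end{equation}
uniformly in $H$.

\emph{The classes.} Put $f^\circ=\sum_jf^j+D/\Lambda$. Let the nominal density $g_1$ be the multiple of $g^1+D/\Lambda$ with $\int\Tr(S^2g_1)dm=1$. In case (a) put $g^\circ=g_1$. In case (b) put $g^\circ=(1-\eps)g_1+\eps W$, where $W$ is the multiple of $g^2$ with the same normalization. In both cases $g^\circ\ge(1-o(1))\sum_jg^j$.

Let first $k\ne1$. Take $B_1=I$ and $B_2=S^2$, and let the prescribed moments be those of $f^\circ$ and $g_1$. The assumptions of Section \ref{s1} hold, and $(f^\circ,g^\circ)\in\md D$; recall that $k=3$ in case (b). Summing (\ref{low}) over $j$, we get
\[
\liminf_{\Lambda\to\infty}R_L\ge\sum_jZ_j .
\]

\emph{The smoother.} We have $I\in\md M_f$ with $p(I)\to1$, and $S^2\in\md M_g$ with $q(S^2)=1$. Let $x(\lambda)=\sum t^{j\pm}x^{j\pm}$ and $y(\lambda)=\sum t^{j\pm}y^{j\pm}$, so that $\Phi=x+Sy$. Take
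\[
v_n=F_nS_{nn}y_n(\lambda)/\Phi_n(\lambda),\quad n\le n_0,
\]
and $v_n=0$ otherwise. Since $|F_n|\le\Phi_n$, at every frequency
\[
\|F-v\|\le\|x(\lambda)\|\le\alpha+3\delta,\qquad\|v\|_{S^2}\le\|y(\lambda)\|\le\beta+3\delta .
\]
On $I_1^-$ we have $\|v\|_{S^2}\le\sigma_1+3\delta$. By (i), this interval carries all but $o(1)$ of the mass of $\Tr(S^2g_1)$. Now (\ref{Nf}) and (\ref{Ng}) give
\[
\limsup_{\Lambda\to\infty}R_\infty\le(\alpha+3\delta)^2+\eps(\beta+3\delta)^2+(1-\eps)(\sigma_1+3\delta)^2 .
\]
Letting $\delta\to0$ proves the lemma for $k\ne1$.

For $k=1$, repeat the argument with the signal constraint $\int f\,dm=\int f^\circ dm$ and with the noise class of $k=3$, $B_2=S^2$. Then substitute
\[
b\mapsto S^{-1}b,\qquad v\mapsto S^{-1}v,\qquad f\mapsto SfS,\qquad g\mapsto SgS .
\]
This preserves $J$, $R_L$ and $R_\infty$, and turns the pair of classes into $\md D_0^1\times\md D_\eps^1$.\qed

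\medskip
\emph{\textbf{Proof of Lemma \ref{four}.}}

Fix $M>1$. Use the construction with one pair of bands, $n_0=2$, $\Phi^+=(1,1)$ and $\Phi^-=(M,1)$. Put $B_1=\diag(M^4,1,1,\dots)$ and
\[
f^\circ=M\Xi^+(0,1)+D/\Lambda,\qquad g_1=\Xi^+(1,-1)+M\Xi^-(1,0)+D/\Lambda .
\]
Let $p=\int\Tr(B_1f^\circ)dm$ and $Q=\int g_1dm$. By (i), $p\to M$ and $\Tr Q\to2+1/M$.

For $v=\chi H$ with $z^LH$ a polynomial, put $\phi_n=v_n/F_n$. By (ii),
\[
J(v;f^\circ,g_1)\ge M\|1-\phi_2\|^2_{L_2(\mu^+)}+\|\phi_1-\phi_2\|^2_{L_2(\mu^+)}+M\|\phi_1\|^2_{L_2(\mu^-)} .
\]
By the triangle inequality and (\ref{indist}) for $\phi_1$, the sum of the three norms is at least $1-o(1)$. Hence $\liminf R_L\ge(1+2/M)^{-1}$.

Now take the smoother $v=(\mathbf 1_{I^+}F_1,F_2,0,\dots)$. We have $\|F-v\|_{B_1}^2\le M^{-2}$, so $N_f(F-v)^2\le p/M^2$. We also have $\|v\|^2\le2$. The form $\Xi^-(1,0)[v]$ vanishes identically. The form $\Xi^+(1,-1)[v]$ vanishes on $I^+$ and equals $\mu^+$ elsewhere. Hence $\int g_1[v]dm\to0$.

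Every $g\in\md D_g$ equals $(1-\eps)g_1+\eps W$ with $W\ge0$ and $\int W\,dm=Q$. So $N_g(v)^2\le o(1)+2\eps\Tr Q$, and
\[
\limsup R_\infty\le1/M+2\eps(2+1/M).
\]
It remains to let $M\to\infty$.\qed

\medskip
\emph{\textbf{Proof of Theorem \ref{main2}.}}

In view of Theorems \ref{upper}(b) and \ref{main1}, we need only the lower bound for $\eps<1$. We apply Lemma \ref{blocks}(b) with $\alpha=1$ and $\beta=\eps^{-1/2}$. Put $\kappa=\eps(\rho-1)$ and
\[
(t_1,\nu_1)=(\rho,1-\eps),\qquad(t_2,\nu_2)=(1,\eps),\qquad w_j=\frac{\nu_j\Gamma(t_j)}{\kappa^2\beta^2}.
\]
Equation (\ref{rho}) says that $w_1+w_2=1$.

Fix $j$ and omit it from the notation. Write $\theta=\theta_t$, $\varphi=1-\theta$ and $\Gamma=\Gamma(t)$. Define
\[
s^2=\frac{\kappa(1-\theta^2)}{\theta^2},\qquad x=\frac{\theta^2s\beta}{1-\theta^2},\qquad y=\frac{\varphi^2}{s(t-\varphi^2)} .
\]
Take $\sigma=y$ for $j=1$ and $\sigma=\beta$ for $j=2$.

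These are blocks. Indeed, (\ref{rhob}) and $\eps\ge1/20$ give $1/3\le\rho-1<3/2$. Since $\theta^2<2/5$ and $\varphi\le1/2$,
\[
x^2=\frac{(\rho-1)\theta^2}{1-\theta^2}<1,\qquad y^2=\frac\Gamma\kappa\cdot\frac{\varphi^2}{t(t-\varphi^2)}\le\frac1{27\kappa}\le\beta^2 .
\]

The two arguments of the first term of $G_E(w,\nu)$ are
\[
X=w(x+s\beta)^2=\frac{w\kappa\beta^2}{\theta^2(1-\theta^2)},\qquad Y=\nu(1/s+y)^2=\frac{\nu\Gamma}\kappa\cdot\frac t{\varphi^2(t-\varphi^2)} .
\]
Since $w\kappa\beta^2=\nu\Gamma/\kappa$, relation (\ref{stat}) means that $\theta X=\varphi Y$. Therefore $X:Y=\theta^2X+\varphi^2Y$. The formulas above also give
\[
\theta^2X=w(x^2+\rho-1),\qquad\varphi^2Y=\nu(ty^2+\Gamma/\kappa).
\]
For both values of $j$ we have $(t-1)y^2+\sigma^2=t\sigma^2$. Thus
\[
G_{E_j}(w_j,\nu_j)=w_j\rho+\nu_j\big(\Gamma(t_j)/\kappa+t_j\sigma_j^2\big).
\]
By (\ref{rho}), the sum of the two values is
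\[
\rho+(\rho-1)+(1-\eps)\rho\sigma_1^2+1=\rho\big(2+(1-\eps)\sigma_1^2\big).
\]
The denominator in Lemma \ref{blocks}(b) is $2+(1-\eps)\sigma_1^2$. Hence $c_k^L(\eps)\ge\rho(\eps)$.\qed

\begin{thebibliography}{99}

\bibitem{AC} Y. Ameur, M. Cwikel, On the $K$-divisibility constant for some special finite-dimensional Banach couples, arXiv:math/0512234.

\bibitem{AR} Y. Azar, O. Regev, On-line bin-stretching, Theoret. Comput. Sci. 268 (2001), 17--41.

\bibitem{CK} C.-T. Chen, S. A. Kassam, Robust Wiener filtering for multiple inputs with channel distortion, IEEE Trans. Inform. Theory 30 (1984), 674--677.

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{Franke} J. Franke, Minimax-robust prediction of discrete time series, Z. Wahrsch. Verw. Gebiete 68 (1985), 337--364.

\bibitem{Garnett} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981, Chapter IV.

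\bibitem{Glad} E. G. Gladyshev, Periodically and almost-periodically correlated random processes with a continuous time parameter, Theory Probab. Appl. 8 (1963), 173--177.

\bibitem{KL} S. A. Kassam, T. L. Lim, Robust Wiener filters, J. Franklin Inst. 304 (1977), 171--185.

\bibitem{LM} M. Luz, M. Moklyachuk, On filtering problem for stochastic processes with periodically correlated increments, arXiv:2402.06396 (2024).

\bibitem{MM} M. P. Moklyachuk, O. Yu. Masyutka, On the problem of filtration for vector stationary sequences, Theory Probab. Math. Statist. 75 (2007), 109--119.

\bibitem{Pisier} G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations, I, Pacific J. Math. 155 (1992), 341--368.

\bibitem{Poor} H. V. Poor, On robust Wiener filtering, IEEE Trans. Automat. Control 25 (1980), 531--536.

\bibitem{VP} K. S. Vastola, H. V. Poor, Robust Wiener--Kolmogorov theory, IEEE Trans. Inform. Theory 30 (1984), 316--327.

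\bibitem{Yaglom} A. M. Yaglom, Correlation Theory of Stationary and Related Random Functions, Springer, 1987.

\end{thebibliography}

\end{document}
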